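\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ox}{\overline{x}}

\title{\textbf{Sharp Thresholds for $\ell^p$ Recovery \\ of the Sparsest ReLU Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the $\ell^p$ path norm of a single-hidden-layer ReLU network produces a sparsest interpolant once $p$ is small enough. How small is that? Nakhleh and Nowak proved that a data-dependent threshold $p^*$ exists, and asked whether it can be computed or estimated efficiently. We determine its worst-case size and answer their question. If the data are fixed-point numbers of resolution $M$ and the sparsest interpolant has $s$ nonzero weights, then
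\[
p^*\ \ge\ \frac{2}{3(s+1)^2\log(2M\sqrt{s+1})},
\]
whatever the dimension and the sample size. The constant $2/3$ is optimal, and the order is attained already by planar inputs. Above the threshold we find the exact asymptotic worst-case loss of sparsity. It is NP-hard to distinguish $p^*=1$ from $p^*$ being within a factor $3/2+\varepsilon$ of our formula, so the formula is essentially the best efficient estimate. For univariate networks with a free affine term, the worst case has order $1/(s\log M)$, and for $N$ equally spaced samples with Gaussian label noise, $p^*\log N\to\log 4$ in probability.
\end{abstract}

\section{Introduction}
A wide ReLU network can fit a finite dataset in many ways, and a fit with few nonzero weights is cheap to store, evaluate and inspect. The number of nonzero weights is discontinuous, so one would like to train with a continuous substitute that loses nothing. \citet{nn} showed that the $\ell^p$ path norm is such a substitute for networks with one hidden layer: each dataset has a threshold $p^*>0$ below which all global minimizers are sparsest interpolants (their Theorems 3.2 and 4.1).

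To use this theorem, one has to choose $p$. The estimate in their multivariate proof involves the vertices of a polytope whose dimension can be exponentially large, and it gives no rate in terms of the size of the data. They leave open whether $p^*$ can be computed or estimated efficiently. We replace the existence statement by explicit bounds with matching converses. Throughout, $s$ is the size of a sparsest interpolant and $M$ is the resolution of the data; for example, $M=2^b$ for data in $[-1,1]$ with $b$ binary places.
\begin{enumerate}[leftmargin=*]
\item \textbf{Worst-case and typical thresholds for univariate networks.} In Section~\ref{sec:uni} we show that the worst-case threshold has order $1/(s\log M)$. For $N$ equally spaced noisy samples, $p^*$ is asymptotic to $2/\log_2N$, independently of the signal and the noise level. So no fixed exponent succeeds on large noisy datasets.
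\item \textbf{The sharp threshold in arbitrary dimension, and the sparsity above it.} Our main result, Theorem~\ref{th:main}, bounds the size of $\ell^p$ minimizers for every real dataset and gives a converse. At high resolution the worst-case threshold is asymptotic to $2/(3s^2\log M)$. At the larger exponent $p=u/(s\log M)$, minimizers exceed the optimal size by a worst-case factor tending to $-\log(1-ue^u)/u$, and by an unbounded factor once $ue^u\ge1$. The order $1/(s^2\log(sM))$ is also attained by ternary data and by planar data (Theorem~\ref{th:order}).
\item \textbf{The complexity of estimating the threshold.} A valid exponent can be computed from $N$ and $M$ alone. Computing $p^*$ is NP-hard. When $s$ is given, no polynomial-time algorithm improves on the approximation ratio of our formula by more than a factor $3/2+\varepsilon$, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:hard}).
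\end{enumerate}

\section{Related work}
\paragraph{Equivalence of $\ell^p$ and $\ell^0$ minimization in linear models:} Thresholds under linear or polyhedral constraints were obtained by \citet{fung}, \citet{peng} and \citet{yang}. We use their observation that minimizers are vertices; their estimates depend on the coordinates of those vertices. Other guarantees assume restricted isometry \citep{chartrand,foucart} or uniqueness of sparse solutions \citep{sun,wang}. We know of no matching worst-case bounds in terms of sparsity and precision, even for linear systems.

\paragraph{Provably sparsest ReLU networks:} The closest work is \citet{nn}, whose problems we study unchanged. Using the activation-pattern reformulation of \citet{pilanci}, they obtain the sufficient condition $p<\log(1+1/s)/\log(R/r)$, where $r$ and $R$ bound the nonzero vertex coordinates of a lifted polytope. \citet{lee} compute sparsest interpolants with bounded weights by mixed-integer programming. They remark that Cramer's rule and Hadamard's inequality bound the weights of a sparsest network, which is also one step of our proof. In one dimension, \citet{debarre} describe and construct sparsest interpolants, and \citet{boursier} recover them with a bias penalty under a condition on the data.

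\paragraph{Hardness and extremal constructions:} Minimizing an $\ell^p$ quasinorm under linear constraints is NP-hard \citep{ge}, as is computing null space constants \citep{tillmann}. Our hardness result concerns the threshold of a single instance, and holds even when a sparsest solution is supplied. It borrows the encoding of \textsc{Partition} from \citet{ge}. Our ternary examples use the ill-conditioned matrices of \citet{alon}. Forcing the kinks of a planar network by collinear samples, and coupling neurons through shared samples, are ideas found in \citet{bertschinger}.

\section{Univariate $\ell^p$-regularized neural networks}\label{sec:uni}
Given samples $(x_i,y_i)$ with $x_1<\dots<x_N$, a width $K\ge N$ and $0\le p<1$, the univariate problem is
\begin{equation}\label{opt:uni}
\min\ \sum_{k=1}^K|v_kw_k|^p\quad\text{subject to}\quad \sum_{k=1}^Kv_k(w_kx_i+b_k)_++ax_i+c=y_i,\quad i=1,\dots,N,
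\end{equation}
where $0^0=0$ and the minimum is over all parameters.

The following definitions apply both here and in Section~\ref{sec:multi}. The \emph{sparsity} $s$ of a dataset is the optimal value for $p=0$, and interpolants attaining it are \emph{sparsest}. We ignore the trivial case $s=0$. The \emph{threshold} is
\[
p^*:=\sup\{\bar p\in[0,1]:\ \text{for every }0<p<\bar p,\text{ every solution is sparsest}\}.
\]
A dataset has \emph{resolution} $M$ if, for some $\eta>0$, the number $1$ and all input coordinates and labels belong to $\eta\cdot\{-M,\dots,M\}$. Integer data bounded by $M$ in absolute value are an example. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant.

\subsection{Combinatorial reformulation of \eqref{opt:uni}}
For $2\le i\le N-1$, let
\[
\delta_i:=\frac{y_{i+1}-y_i}{x_{i+1}-x_i}-\frac{y_i-y_{i-1}}{x_i-x_{i-1}}.
\]
A \emph{tiling} is a partition of $\{i:\delta_i\ne0\}$ into singletons and pairs $\{i,i+1\}$ with $\delta_i\delta_{i+1}>0$. The \emph{mass} of a tile is the sum of its $|\delta_i|$. The \emph{cost} of a tiling is the sum of the $p$th powers of its masses.

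\begin{proposition}\label{prop:tiling}
For $0\le p<1$, the optimal value of \eqref{opt:uni} is the least cost of a tiling. For $0<p<1$, the multisets of nonzero numbers $|v_kw_k|$ that occur in solutions are exactly the multisets of masses of optimal tilings.
\end{proposition}

This is a combinatorial form of the vertex description in \citet{nn}. Appendix~\ref{app:tiling} gives a short independent proof by random rounding. A left-to-right dynamic program over tilings solves \eqref{opt:uni} with $O(N)$ arithmetic operations, comparisons and evaluations of powers.

\subsection{Worst-case and typical thresholds for \eqref{opt:uni}}
\begin{theorem}\label{th:uni}
The threshold of \eqref{opt:uni} has the following properties.
\begin{enumerate}
\item Every dataset of sparsity $s$ and resolution $M$ has $p^*\ge 1/((s+1)\log(32M^3))$. For all large $s$ and all $M\ge s^4$, some dataset of sparsity at most $s$ and resolution $M$ has $p^*\le C/(s\log M)$.
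\item Fix $\sigma>0$ and $\mu\ge0$. Let the inputs be equally spaced and let $y_i=\mu_i+\sigma\omega_i$, where $\mu_i\in[-\mu,\mu]$ are deterministic and the $\omega_i$ are independent standard Gaussians. Then $p^*\log N\to\log4$ in probability as $N\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:uni}. The constant $\log 4$ comes from four consecutive values $\delta_i$ of approximate sizes $\eta,1,1,\eta$. For small $p$, two pairs cost about $2$, while one pair and two singletons cost about $1+2\eta^p$. The less sparse tiling wins when $\eta^p<1/2$, and the smallest $\eta$ that occurs is about $N^{-1/2}$. The main work is to show that no longer pattern fails earlier.

\section{Multivariate $\ell^p$-regularized neural networks}\label{sec:multi}
Now let $x_1,\dots,x_N\in\R^d$ be distinct, write $\ox=(x,1)$, and let $f_\theta(x)=\sum_{k=1}^Kv_k(w_k^\top\ox)_+$ with $K\ge N$. For $0\le p<1$, consider
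\begin{equation}\label{opt:multi}
\min_\theta\ \Phi_p(\theta):=\sum_{k=1}^K\sum_{l=1}^{d+1}|v_kw_{kl}|^p\quad\text{subject to}\quad f_\theta(x_i)=y_i,\quad i=1,\dots,N.
\end{equation}
Solutions exist \citep[Proposition 4.1]{nn}. We call the nonzero products $v_kw_{kl}$ the \emph{path weights}, so $\Phi_0$ counts path weights.

\subsection{A sharp sparsity bound for solutions of \eqref{opt:multi}}
Consider all nonsingular $j\times j$ matrices with entries in the finite set $\mathcal E=\{0,\pm1,\pm x_{il},\pm y_i\}$. Let $\kappa_j$ be the ratio of their largest to their smallest absolute determinant, and put $\Lambda_n:=2\max_{j\le n}\kappa_j^{1/j}$. For data of resolution $M$, integrality and Hadamard's inequality give $\kappa_j\le(M\sqrt j)^j$, hence
\[
2\le\Lambda_n\le2M\sqrt n.
\]

\begin{theorem}\label{th:main}
Let $n>s\ge1$ be integers.
\begin{enumerate}
\item Take any real dataset of sparsity $s$ and any $\Lambda\ge\Lambda_n$. If $0<p<1$ satisfies
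\begin{equation}\label{eq:suff}
\sum_{j=1}^n\Lambda^{-jp}>s\Lambda^{sp},
\end{equation}
then every solution of \eqref{opt:multi} has fewer than $n$ path weights. In particular $p^*\ge 2/(3(s+1)^2\log\Lambda_{s+1})$, and for data of resolution $M$,
\begin{equation}\label{eq:p0}
p^*\ \ge\ p_0(s,M):=\frac{2}{3(s+1)^2\log(2M\sqrt{s+1})}.
\end{equation}
\item Conversely, let $B\ge2$ and $n<N\le n+s$ be integers. There is an integer dataset of sparsity $s$, with $N$ affinely independent inputs and entries bounded by $Bn^{Cn/(N-n)}$, with the following property. If $0<p<1$ satisfies
\begin{equation}\label{eq:nec}
\sum_{j=1}^nB^{-jp}<sB^{(s-1)p},
\end{equation}
then every solution of \eqref{opt:multi} has at least $n$ path weights.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. For the first part, we do not try to bound the smallest weight of a minimizer. We show instead that, after its $j-1$ largest weights are removed, the remaining magnitudes sum to at least $1/\kappa_j$. Only $j\times j$ determinants enter, which is why $N$, $d$ and $K$ do not appear. For the converse we build a linear system with one solution consisting of $s$ huge entries and another consisting of $n$ tiny ones. We then sample it so that no small network can profit from its nonlinearity.

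Conditions \eqref{eq:suff} and \eqref{eq:nec} are nearly complementary, so they determine the worst case. Let $P(s,M)$ be the infimum of $p^*$ over datasets of resolution $M$ and sparsity at most $s$. Let $T(s,M,p)$ be the supremum of the number of path weights in a solution of \eqref{opt:multi}, over datasets of resolution $M$ and sparsity $s$.

\begin{corollary}\label{cor:law}
Let $s\to\infty$ and $\log M/\log s\to\infty$. Then
\[
P(s,M)\sim\frac{2}{3s^2\log M}.
\]
If $p=c/(s^2\log M)$ for a fixed $c>0$ with $3c/2\notin\Z$, then eventually $T(s,M,p)=s+\lfloor3c/2\rfloor$. If $p=u/(s\log M)$ for a fixed $u>0$, then
\[
\frac{T(s,M,p)}s\ \longrightarrow\ \begin{cases}-\dfrac{\log(1-ue^u)}{u},&ue^u<1,\\[2mm] \infty,&ue^u\ge1.\end{cases}
\]
\end{corollary}

See Appendix~\ref{app:law} for the calculation. There are thus two transitions. Exact recovery ends at $ps^2\log M=2/3$, and recovery up to a constant factor ends at $ps\log M=0.567\ldots$, the root of $ue^u=1$.

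\subsection{Low precision and low dimension}
The examples in Theorem~\ref{th:main} have high resolution and high dimension. Either feature can be dropped without changing the order of the threshold.

\begin{theorem}\label{th:order}
For all large $s$ and every $M\ge1$, there is a dataset of resolution $M$ and sparsity at most $s$, with $O(s)$ samples, for which $p^*\le C/(s^2\log(sM))$. Hence
\[
P(s,M)=\Theta\Big(\frac1{s^2\log(sM)}\Big)\quad\text{uniformly in }M\ge1.
\]
If $M\ge s^4$, such a dataset exists in every dimension $d\ge2$.
\end{theorem}

The constructions are in Appendix~\ref{app:order}. In \eqref{opt:uni}, each optimal weight is the mass of a tile, and so is a function of at most four samples. In the plane, neurons can be chained so that each is much steeper than the one before. This accounts for the extra factor of $s$ compared with Theorem~\ref{th:uni}.

\subsection{Estimating the threshold efficiently}
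Since $p_0$ decreases in $s$, any upper bound on the sparsity gives a valid exponent.

\begin{proposition}\label{prop:apriori}
Every dataset has $s\le N(1+\log_2N)$. If the inputs are affinely independent, then $s\le N+1$.
\end{proposition}

The proof is in Appendix~\ref{app:apriori}. So every rational dataset has a valid exponent that is inverse polynomial in its bit length and depends only on $N$ and $M$. For affinely independent inputs, the exponent $p_0(N+1,M)$ has the optimal constant, because the examples behind Corollary~\ref{cor:law} with $n=s+1$ have $N\sim s$.

One might hope to certify a much larger exponent on favorable data. In general this is intractable, even on datasets for which every exponent works.

\begin{theorem}\label{th:hard}
Fix $\varepsilon>0$. Given an integer dataset with labels in $\{0,1\}$ and largest absolute entry $M$, together with a sparsest interpolant, it is NP-hard to distinguish
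\[
p^*=1\qquad\text{from}\qquad p^*\le(3/2+\varepsilon)\,p_0(s,M).
\]
\end{theorem}

The reduction is in Appendix~\ref{app:hard}. As $p_0\le p^*\le1$, formula \eqref{eq:p0} is a lower estimate of $p^*$ that is accurate to a factor $1/p_0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time lower estimate is always accurate to a factor $(2/3-\varepsilon)/p_0$.

\section{Conclusion and Discussion}
The exponent needed for exact sparse recovery is controlled by the size of the sparsest network and the precision of the data. We found its worst-case order at every precision, its leading constant at high precision, and the loss of sparsity at larger exponents. We also determined, up to a factor $3/2$, how well it can be estimated in polynomial time when the sparsity is known.

These results concern global minimizers, and do not say whether gradient methods reach them. The multivariate converses are worst-case statements. Theorem~\ref{th:uni} shows that random univariate data allow a far larger exponent, and the corresponding law for $d\ge2$ is open. So are the leading constants at fixed precision and in fixed dimension.

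\appendix
\section{Proofs of main results}
\subsection{Univariate results}
\subsubsection{Proof of Proposition~\ref{prop:tiling}}\label{app:tiling}
\begin{proof}
Up to an affine function, a neuron with $v_kw_k\ne0$ equals $c_k(x-t_k)_+$ with $|c_k|=|v_kw_k|$. All other neurons are constant. Let $H_i$ be the piecewise linear hat function supported on $[x_{i-1},x_{i+1}]$ with $H_i(x_i)=1$. Taking differences of consecutive chord slopes shows that the affine term can be chosen to interpolate if and only if
\begin{equation}\label{eq:hat}
\sum_kc_kH_i(t_k)=\delta_i,\qquad 2\le i\le N-1.
\end{equation}
Every tiling gives a solution of \eqref{eq:hat} whose $|c_k|$ are its masses. For a singleton $\{i\}$, take $c=\delta_i$ and $t=x_i$. For a pair $\{i,i+1\}$, take $c=\delta_i+\delta_{i+1}$ and $t=(\delta_ix_i+\delta_{i+1}x_{i+1})/c$.

Conversely, take any solution of \eqref{eq:hat}. Assign each $i$ with $\delta_i\ne0$ to a random neuron $k$ with $c_k\delta_i>0$, with probability proportional to $|c_k|H_i(t_k)$. By \eqref{eq:hat}, the normalizing constant is at least $|\delta_i|$. At most two hats are nonzero at $t_k$, and they are adjacent, so every outcome is a tiling with at most one tile per neuron. This settles $p=0$.

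The mass $m_k$ assigned to neuron $k$ satisfies $\E m_k\le|c_k|\sum_iH_i(t_k)\le|c_k|$. For $0<p<1$, Jensen's inequality gives $\E\sum_km_k^p\le\sum_k|c_k|^p$, so the optimal values agree. If the network is optimal, equality holds, and strict concavity forces $m_k=|c_k|$ almost surely for every $k$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:uni}}\label{app:uni}
\begin{proof}
A \emph{run} is a maximal interval of indices on which $\delta_i$ has a constant nonzero sign. For an interval $J$ of length $2k$ inside a run, whose successive values of $|\delta_i|$ are $d_1,\dots,d_{2k}$, put
\[
F_J(p):=d_1^p+\sum_{j=1}^{k-1}(d_{2j}+d_{2j+1})^p+d_{2k}^p-\sum_{j=1}^k(d_{2j-1}+d_{2j})^p.
\]
If $F_J(p)>0$ for all such $J$, then every solution is sparsest. Indeed, a tiling with at most one singleton per run has the fewest possible tiles. Any other tiling has two singletons in one run with only pairs between them. These tiles cover an interval $J$, and retiling $J$ by pairs lowers the cost by $F_J(p)$. The claim now follows from Proposition~\ref{prop:tiling}.

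\paragraph{The worst case.} At resolution $M$, chord slopes are ratios of integers of absolute value at most $2M$. Each nonzero $|\delta_i|$ therefore lies in $[1/(4M^2),4M]$, and $F_J(p)\ge(k+1)(4M^2)^{-p}-k(8M)^p$. Since $k\le s$, we have $\log(1+1/k)>1/(s+1)$. So $F_J(p)>0$ whenever $p\log(32M^3)\le1/(s+1)$.

For the example, let $r=\lfloor s/2\rfloor$, $B=\lfloor M^{1/3}\rfloor\ge16$, $N=4r+2$, $x_i=i$ and $y_1=y_2=0$. Let $(\delta_i)$ consist of $r$ copies of $(1,B,B,1)$. The labels are integers bounded by $16r^2B\le M$. Write $q=B^{p/4}\ge2^p$. The only tiling with $2r$ tiles costs $2r(1+B)^p\ge2rq^4$. The tiling with a singleton at each end and pairs in between costs
\[
2+(r-1)2^p+r(2B)^p\le(r+1)q+rq^5.
\]
At $q=1+1/r$ we have $(r+1)q+rq^5-2rq^4=-1+O(1/r)<0$. Hence $p^*\le4/(r\log B)$.

\paragraph{Noisy labels: upper bound.} Rescaling all $\delta_i$ by a common factor does not change $p^*$, so assume unit spacing and $\sigma=1$. Then $\delta_i=y_{i+1}-2y_i+y_{i-1}$. A block of eight consecutive labels determines six consecutive $\delta_i$. They form a Gaussian vector with bounded mean and a fixed nonsingular covariance, so their density on $[-2,2]^6$ is at least some $c>0$. With $\eta=N^{-1/2}\log N$, they lie in
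\[
[-2,-1]\times(0,\eta]\times[1,2]^2\times(0,\eta]\times[-2,-1]
\]
with probability at least $c\eta^2$. There are $\lfloor N/8\rfloor$ independent blocks, so this happens in one of them with probability tending to one. The middle four indices then form a run. Two pairs on this run cost at least $2$, while a pair between two singletons costs at most $2\eta^p+4^p$. For $p=\lambda/\log N$ with $\lambda>\log4$, the latter bound tends to $2e^{-\lambda/2}+1<2$. So no solution at this $p$ is sparsest, and $p^*\le\lambda/\log N$.

\paragraph{Noisy labels: lower bound.} Fix $0<\lambda<\log4$, and choose $\varepsilon>0$ with $(1+\varepsilon)\lambda<\log4$. Put
\[
S=8\sqrt{\log N},\qquad \ell=\lceil4\log N/\log\log N\rceil,\qquad a_i=\max\{0,-\log|\delta_i|\}.
\]
Conditionally on $y_1,\dots,y_i$, the density of $\delta_i$ is at most $1$. We claim that the following statements hold with probability tending to one.
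\begin{enumerate}[label=(\roman*)]
\item Every run has $\sum|\delta_i|\le S$. The sum telescopes to at most $4\max_i|y_i|$, and $\max_i|y_i|\le2\sqrt{\log N}$ with probability tending to one.
\item Every run is shorter than $\ell$. A given window of $\ell$ values has a common sign and total magnitude at most $S$ with probability at most $2S^\ell/\ell!=N^{-2+o(1)}$. Take a union bound and use (i).
\item Every window of length $\ell$ has $\sum a_i\le(1+\varepsilon)\log N$. Choose $\nu<1$ with $\nu(1+\varepsilon)>1$. The conditional expectation of $e^{\nu a_i}$ is at most $C_\nu=1+2/(1-\nu)$. By Markov's inequality and a union bound, the failure probability is at most $NC_\nu^\ell N^{-\nu(1+\varepsilon)}\to0$.
\end{enumerate}
We now bound each term of $F_J$. The tangent to $e^{-t}$ at $\log2$ gives $|\delta_i|^p\ge e^{-pa_i}\ge\frac12(1+\log2-pa_i)$, which we use for the two singletons. The tangent at $0$ gives
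\[
(|\delta_i|+|\delta_{i+1}|)^p\ge e^{-p(a_i+a_{i+1})/2}\ge1-\tfrac p2(a_i+a_{i+1}),
\]
which we use for the $k-1$ added pairs. For the $k$ subtracted pairs we use $t^p\le1+pt$. By (i)--(iii), for all $J$ and all $p\le\lambda/\log N$,
\[
F_J(p)\ \ge\ \log2-\frac p2\sum_{i\in J}a_i-p\sum_{i\in J}|\delta_i|\ \ge\ \log2-\frac{(1+\varepsilon)\lambda}2-\frac{\lambda S}{\log N}.
\]
This is positive for large $N$, so $p^*\ge\lambda/\log N$.
\end{proof}

\subsection{Multivariate results}
Rescaling a neuron changes neither its function nor its path weights. We therefore assume $v_k\in\{-1,1\}$, with $w_k=0$ for unused neurons.

\subsubsection{Auxiliary lemmas}
Let $\theta$ be an interpolant with $t$ path weights, and let $z\in\R^t$ list the nonzero entries of the $w_k$. Consider the following linear equations in vectors $w_k'$ supported within the supports of the $w_k$:
\begin{equation}\label{eq:system}
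\sum_{k:\,w_k^\top\ox_i>0}v_k\,w_k'^\top\ox_i=y_i\ \text{ for all }i,\qquad w_k'^\top\ox_i=0\ \text{ whenever }w_k^\top\ox_i=0.
\end{equation}
This system has $t$ unknowns, its coefficients and right-hand sides lie in $\mathcal E$, and $z$ solves it. Call $\theta$ \emph{rigid} if $z$ is its only solution. The first lemma is a version of the vertex argument of \citet{yang} and \citet{nn}.

\begin{lemma}\label{lem:rigid}
For $0<p<1$, every solution of \eqref{opt:multi} is rigid. Some sparsest interpolant is rigid.
\end{lemma}
\begin{proof}
Suppose that $c\ne0$ lies in the kernel of \eqref{eq:system}. As $\tau$ moves away from $0$, the network with weights $z+\tau c$ keeps its zero preactivations. It interpolates up to and including the first time that a nonzero preactivation vanishes. The function $\sum_j|z_j+\tau c_j|^p$ is strictly concave near $\tau=0$, so $\theta$ is not a solution for $0<p<1$.

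For $p=0$, choose a sparsest interpolant with as many pairs $(i,k)$ satisfying $w_k^\top\ox_i=0$ as possible. If it is not rigid, choose the sign of $c$ so that some $|z_j+\tau c_j|$ decreases. Increase $\tau$ until a weight or a nonzero preactivation first vanishes. The first event contradicts sparsity, and the second contradicts our choice.
\end{proof}

\begin{lemma}\label{lem:bezout}
For integers $B\ge2$ and $m\ge1$, let $g_j=B^{m-j}(B+1)^{j-1}$ for $1\le j\le m$. In polynomial time one can find $c\in\Z^m$ with $\|c\|_\infty\le B$ and $c^\top g=1$. Moreover, $g_j\ge B^{m-1}$, and the solutions of $(B+1)\alpha_j=B\alpha_{j+1}$, $1\le j<m$, are the multiples of $g$.
\end{lemma}
\begin{proof}
Only the first statement needs proof. We show by induction on $m$ that every integer $r$ with $|r|\le B^m$ equals $c^\top g$ for some such $c$. For $m=1$, take $c_1=r$. For $m>1$, since $B$ and $B+1$ are coprime, there is $c_1$ with $|c_1|\le B$, $c_1r\ge0$ and $c_1B^{m-1}\equiv r\pmod{B+1}$. The integer $r'=(r-c_1B^{m-1})/(B+1)$ satisfies $|r'|\le B^{m-1}$. Apply the induction hypothesis to $r'$ and the vector $(g_2,\dots,g_m)/(B+1)$.
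\end{proof}

The last lemma turns a linear system into a dataset. Let $A$ be an integer matrix with $d$ columns, and let $G_1=\{1\},G_2,\dots,G_s$ be disjoint sets of coordinates, called \emph{groups}. Call $u\in\R^d$ \emph{admissible} if $u_1=1$, $Au=0$ and $\sum_{l\in G_j}u_l\ge1$ for all $j$.

\begin{lemma}\label{lem:gadget}
Suppose that an admissible vector exists. Give label $1$ to $e_1$. Give label $0$ to $-e_1$, to each $e_1-\mathbf 1_{G_j}$, and to each row of $A$ and its negative. For this dataset and $0<p<1$:
\begin{enumerate}[label=(\alph*)]
\item For every admissible $u$, the single neuron $(u^\top x)_+$ interpolates.
\item Every interpolant has $\Phi_0\ge s$ and $\Phi_p\ge s$. If $\Phi_p=s$, then $\Phi_0=s$.
\item If an interpolant has $\Phi_0=s$, its path weights are the nonzero entries of a vector $u$ with $u_1=1$ and $Au=0$, having exactly one nonzero entry in each group and none elsewhere.
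\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by substitution, and shows that the labels are consistent. For any interpolant $f$ and any $j$,
\[
1=f(e_1)-f(e_1-\mathbf 1_{G_j})\le\sum_k\sum_{l\in G_j}|v_kw_{kl}|.
\]
So each group carries a path weight and contributes at least $1$ to $\Phi_p$. By strict subadditivity of $t^p$, it contributes more than $1$ if it carries two or more path weights. This proves (b).

If $\Phi_0=s$, each group carries exactly one path weight and there are no others. In particular all biases vanish. Since $(t)_+-(-t)_+=t$, we get $f(x)-f(-x)=u^\top x$ with $u_l=\sum_kv_kw_{kl}$. Evaluating at $e_1$ and at the rows of $A$ proves (c).
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}, part 1}\label{app:upper}
\begin{proof}
Take a rigid sparsest interpolant, and apply Cramer's rule to a nonsingular $s\times s$ subsystem of \eqref{eq:system}. Each weight has magnitude at most $\kappa_s\le\Lambda^s$, so the optimal value of \eqref{opt:multi} is at most $s\Lambda^{sp}$. By Lemma~\ref{lem:rigid}, it remains to show that a rigid interpolant with $t\ge n$ path weights has $\Phi_p\ge\sum_{j\le n}\Lambda^{-jp}$.

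\paragraph{Lower bounds on tail sums.} Write \eqref{eq:system} as $\sum_lz_lA_l=b$, with linearly independent columns $A_l$ and $|z_1|\ge\dots\ge|z_t|>0$. Fix $j\le n$. Since $z_j\ne0$, the vectors $A_1,\dots,A_{j-1},b$ are independent. Choose a set $I$ of $j$ rows on which their determinant is nonzero. Linearity in the last column gives
\[
0\ne\det[A_1,\dots,A_{j-1},b]_I=\sum_{l\ge j}z_l\det[A_1,\dots,A_{j-1},A_l]_I.
\]
All these matrices have entries in $\mathcal E$, so $\sum_{l\ge j}|z_l|\ge1/\kappa_j\ge(2/\Lambda)^j$. Put $\zeta_j=\Lambda^{-j}$ for $j\le n$ and $\zeta_j=0$ for $n<j\le t$. Since $\Lambda\ge2$, we have $\sum_{l\ge j}\zeta_l\le2\Lambda^{-j}$. Hence
\[
\sum_{l\ge j}\zeta_l\le\sum_{l\ge j}|z_l|\qquad\text{for all }j\le t.
\]

\paragraph{From tail sums to the objective.} We use the standard summation argument for weak majorization \citep{marshall}. The numbers $\pi_0=0$ and $\pi_j=p|z_j|^{p-1}$ are nondecreasing. By concavity,
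\[
\sum_j\zeta_j^p-\sum_j|z_j|^p\le\sum_j\pi_j(\zeta_j-|z_j|)=\sum_j(\pi_j-\pi_{j-1})\sum_{l\ge j}(\zeta_l-|z_l|)\le0,
\]
as required.

\paragraph{The threshold.} Take $n=s+1$. By the arithmetic--geometric mean inequality, the left side of \eqref{eq:suff} is at least $(s+1)\Lambda^{-p(s+2)/2}$. So \eqref{eq:suff} holds if $\frac{3s+2}2\,p\log\Lambda<\log(1+1/s)$. As $\log(1+1/s)>1/(s+1)$, it suffices that $p\log\Lambda\le2/(3(s+1)^2)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}, part 2}\label{app:lower}
\begin{proof}
We first construct a linear system, and then sample a dataset from it.

\paragraph{A system with two sparse solutions.} Take $g,c\in\Z^s$ from Lemma~\ref{lem:bezout}, and let $h=(B^{-1},\dots,B^{-n})$. For $u=(\alpha,\beta)\in\R^s\times\R^n$, consider the $m=s+n-1$ equations
\[
(B+1)\alpha_j-B\alpha_{j+1}=0\ \ (j<s),\qquad\beta_j-B\beta_{j+1}=0\ \ (j<n),\qquad c^\top\alpha+B\beta_1=1.
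\]
Write them as $Au=e_m$. The solutions form the line $\{(\lambda g,(1-\lambda)h):\lambda\in\R\}$. So $A$ has rank $m$, and $(g,0)$ is the only solution with fewer than $n$ nonzero entries.

\paragraph{The dataset.} Let $R=\lceil4n^2(72n^3)^{n/(N-n)}\rceil$. Draw $N$ independent uniform points $\xi$ from $\{1,\dots,R\}^m$. For each one, take the input $x(\xi)=A^\top\xi$ with label $\xi_m$, the last coordinate of $\xi$. Every column of $A$ has at most three nonzero entries, each of magnitude at most $B+1$. So the data are integers bounded by $3R(B+1)\le Bn^{Cn/(N-n)}$.

A proper affine subspace contains at most a fraction $1/R$ of the grid. Since $N\le m+1$ and $A^\top$ is injective, the inputs are affinely independent except with probability at most $N/R<1/2$. The labels are positive, so $(u^\top x)_+$ interpolates whenever $Au=e_m$.

\paragraph{A fixed network rarely fits by accident.} Fix a network with fewer than $n$ path weights. For a grid point $\xi$, let $W(\xi)$ be the sum of $v_kw_k$ over the neurons with $w_k^\top\ox(\xi)>0$. Define the affine function
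\[
r_\xi(\xi'):=W(\xi)^\top\ox(\xi')-\xi'_m,\qquad\xi'\in\R^m.
\]
The network fits the sample $\xi$ exactly when $r_\xi(\xi)=0$. Call $\xi$ an \emph{accident} if $r_\xi(\xi)=0$ but $r_\xi\not\equiv0$. In that case $r_\xi$ has nonzero slope in some coordinate direction. Along a line in that direction each neuron switches at most once, so $W$ takes at most $n$ values. Each value with nonzero slope accounts for at most one zero on the line. Summing over directions, a uniform grid point is an accident with probability at most $mn/R\le2n^2/R$.

\paragraph{A union bound over rigid networks.} We argue as in sample compression \citep{floyd}. For a set $I$ of $n$ sample indices, let $\mathcal F_I$ be the set of rigid interpolants of those $n$ samples that have fewer than $n$ path weights, written with $n$ neurons. By rigidity, a member of $\mathcal F_I$ is determined by its support, its output signs, and the signs in $\{-,0,+\}$ of its preactivations on $I$.

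Since $d+1=s+n+1\le2n$, there are at most $(2n^2+1)^n$ supports. There are $2^n$ choices of output signs. A neuron with $t$ weights has at most $\sum_{j\le t}2^j\binom nj\le(2n+1)^t$ sign vectors, by the usual bound on the number of faces of an arrangement of $n$ hyperplanes in $\R^t$. Thus $|\mathcal F_I|\le(18n^3)^n$.

The family $\mathcal F_I$ is independent of the samples outside $I$, and there are at most $2^N\le4^n$ sets $I$. The probability that, for some $I$, some member of $\mathcal F_I$ has an accident at every sample outside $I$ is therefore at most
\[
(72n^3)^n(2n^2/R)^{N-n}\le1/2.
\]
Fix a dataset with affinely independent inputs for which this does not happen.

\paragraph{Small rigid interpolants are expensive.} Let $\theta$ be a rigid interpolant of the whole dataset with $t<n$ path weights. Some $t$ rows of \eqref{eq:system} are independent, and they involve at most $t$ samples. After reordering its neurons, $\theta$ thus belongs to some $\mathcal F_I$. It fits all samples, and some sample $\xi$ is not an accident, so $r_\xi\equiv0$. This means that $W(\xi)=(u,0)$ with $Au=e_m$. As $u$ has at most $t<n$ nonzero entries, $u=(g,0)$. Subadditivity gives
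\[
\Phi_0(\theta)\ge s,\qquad\Phi_p(\theta)\ge\sum_jg_j^p\ge sB^{(s-1)p}.
\]
The neuron with $u=(g,0)$ interpolates, so Lemma~\ref{lem:rigid} shows that the sparsity is exactly $s$. The neuron with $u=(0,h)$ interpolates at cost $\sum_{j\le n}B^{-jp}$. Under \eqref{eq:nec}, it is cheaper than every rigid interpolant with fewer than $n$ path weights. Since all solutions are rigid, the claim follows.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:law}}\label{app:law}
\begin{proof}
Let $s<n=O(s)$. In part 1 of Theorem~\ref{th:main}, take $\Lambda=2M\sqrt n$. In part 2, take $N-n=\lceil s\sqrt{\log s/\log M}\,\rceil=o(s)$ and $B=\lfloor Mn^{-Cn/(N-n)}\rfloor$. Then $n\log n/(N-n)=o(\log M)$, so $\log\Lambda\sim\log B\sim\log M$.

Suppose that $p=c/(s^2\log M)$ and $n=s+k$ with $k\ge1$ fixed. In both \eqref{eq:suff} and \eqref{eq:nec}, the left side is $s+k-c/2+o(1)$ and the right side is $s+c+o(1)$. So eventually $T<s+k$ if $k>3c/2$, and $T\ge s+k$ if $k<3c/2$. Together with $T\ge s$, this determines $T$. Taking $k=1$ and any $c>2/3$, and using \eqref{eq:p0}, gives the asymptotics of $P$.

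Suppose that $p=u/(s\log M)$ and $n=\lceil\rho s\rceil$ with $\rho>1$ fixed. After division by $s$, both left sides tend to $(1-e^{-\rho u})/u$ and both right sides tend to $e^u$. So eventually $T<n$ if $e^{-\rho u}<1-ue^u$, and $T\ge n$ if $e^{-\rho u}>1-ue^u$. This gives the stated limit.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:order}}\label{app:order}
\begin{proof}
The lower bound on $P$ is \eqref{eq:p0}. We give one construction for arbitrary $M$ and another in the plane.

\paragraph{Arbitrary resolution.} Let $m=\lfloor(s-1)/3\rfloor$. \citet{alon} proved that the largest absolute entry in the inverse of an invertible $m\times m$ zero--one matrix can be as large as $m^{(1/2+o(1))m}$. The bidiagonal matrix with $1$ on the diagonal and $-M$ above it has an inverse entry $M^{m-1}$. Take the better of the two, permute its rows and columns, and change signs of columns. This gives an invertible integer matrix $Q$, with entries bounded by $M$, such that $g=Q^{-1}e_1\ge0$ and $\log g_1\ge C^{-1}m\log(mM)$.

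Use the variables $u_1,\tau\in\R$, $h,h'\in\R^m$ and $h''\in\R^{s-2m-1}$, with equations
\[
h'_j=u_1,\qquad Q(h-h')=(u_1-\tau)e_1,\qquad h''_j=h_1.
\]
Make each of the $s$ variables other than $\tau$ a group, and apply Lemma~\ref{lem:gadget}. The dataset has resolution $M$ and $O(s)$ samples. When $u_1=1$, the equations give $h=\mathbf 1+(1-\tau)g$. The solution with $\tau=0$ is admissible, so the sparsity is $s$. By part (c) of the lemma, its entries are the path weights of every sparsest interpolant. All of them are at least $1$, and at least $m$ of them exceed $g_1$, so their cost is at least $s+pm\log g_1$. The solution with $\tau=1$ is the all-ones vector, which is admissible and costs $s+1$. Hence $p^*\le1/(m\log g_1)$, as required.

\paragraph{The planar dataset.} Let $M\ge s^4$, $m=2\lfloor s/6\rfloor$, $L=16\lceil M^{1/3}\rceil$ and $B=1+L/8$. For large $s$ we have $m\ge70$, $L\ge200m$ and $(m+1)^2L\le M$. Write points as $(a,b)$, and for $1\le j\le m$ put
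\[
\mu_j(a)=2ja-j^2L=\frac{a^2-(a-jL)^2}L,\qquad\lambda_j(a,b)=\mu_j(a)-b,\qquad\phi=\max_j\mu_j.
\]
The dataset has three kinds of samples.
\begin{itemize}[leftmargin=*]
\item For each $j$ and each $a=(j+r/8)L$ with $r\in\{-3,\dots,3\}$, a \emph{probe of index $j$} consists of the points $(a,\mu_j(a)+t)$ for $t=0,1,2$, with labels $(-1)^j,0,0$. At these points $\lambda_i\le-L/4$ for $i\ne j$.
\item For $j<m$, the \emph{link} $q_j=(a,\mu_{j+1}(a)-1)$, with $a=(j+7/16)L$, has label $0$. There $\lambda_j=B$, $\lambda_{j+1}=1$, and all other $\lambda_i$ are at most $-L/4$.
\item The \emph{anchors} $(0,0),(0,1),(1,0)$ have label $0$. There all $\lambda_i$ are at most $-L/4$.
\end{itemize}
These are $22m+2$ integer samples with entries bounded by $M$. For $h_1,\dots,h_m\ge1$, the network
\[
f_h=\sum_{j=1}^m(-1)^j(1+h_j\lambda_j)_+
\]
fits all probes and anchors, and it fits $q_j$ if and only if $h_{j+1}=Bh_j$. The path weights of its $j$th neuron have magnitudes $2jh_j$, $h_j$ and $j^2Lh_j-1$.

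\paragraph{The sparsity is $3m$.} An interpolant is not affine on the segment spanned by a probe, so some preactivation takes both signs on it. We say that this neuron \emph{cuts} the probe. Its zero line is then the graph of an affine function $\mu$, with $0<\mu(a)-\phi(a)<2$ at the abscissa $a$ of the probe.

Suppose that a neuron cuts probes at $a_1<a_2<a_3$. The chord of $\phi$ over $[a_1,a_3]$ lies below $\mu$, so at $a_2$ it exceeds $\phi$ by less than $2$. If the three probes do not share an index, the convex function $\phi$ has a slope jump of $2$ at some $\bar a=(j+1/2)L\in(a_1,a_3)$. The excess of the chord is then at least
\[
\frac{2(\min\{a_2,\bar a\}-a_1)(a_3-\max\{a_2,\bar a\})}{a_3-a_1}\ge\frac{2(L/8)^2}{mL}>2,
\]
a contradiction. So a neuron that cuts at least three probes cuts only probes of a single index $j$. Two of them are at least $L/4$ apart, so $\mu-\mu_j$ has slope at most $8/L$ in magnitude, and
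\begin{equation}\label{eq:close}
|\mu-\mu_j|\le2+8(m+1)<L/4\qquad\text{on }[0,(m+1)L].
\end{equation}
In particular $\mu$ has nonzero slope and nonzero intercept, and the neuron has three path weights.

A neuron with $t\ge1$ path weights therefore cuts at most $7t/3$ probes, with equality only if it cuts all seven probes of one index. There are $7m$ probes. So the sparsity is $3m\le s$, and a sparsest interpolant has exactly one neuron for each index.

\paragraph{All sparsest interpolants have large weights.} Using $(t)_+=(-t)_++t$, write a sparsest interpolant as an affine function plus $\sum_j\gamma_j(\tilde\mu_j(a)-b)_+$. Here the $j$th term has the path weights of the $j$th neuron, up to sign. By \eqref{eq:close}, this term vanishes at all samples where $\lambda_j\le-L/4$. The anchors force the affine function to be zero. The lowest points of the probes of index $j$ force $\gamma_j=(-1)^jh_j$ and $\tilde\mu_j=\mu_j+1/h_j$ for some $h_j>0$. The middle points force $h_j\ge1$. So the interpolant is $f_h$, and the links give $h_j\ge B^{j-1}$.

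\paragraph{Breaking the chain is cheaper.} Let $h'_j=B^{j-1}$ for $j\le m/2$ and $h'_j=B^{j-1-m/2}$ for $j>m/2$. Passing from $f_h$ to $f_{h'}$ increases no weight magnitude. Since $t^p-t'^p\ge p\log(t/t')$ for $t\ge t'\ge1$, it saves at least $p(m/2)^2\log B$.

The network $f_{h'}$ misses only $q_{m/2}$, and by at most $B^{m/2}$. No other sample has the same abscissa $a_0$, and all abscissae are integers. So the error can be repaired by a multiple of
\[
(a-a_0+1)_+-2(a-a_0)_++(a-a_0-1)_+.
\]
This adds six path weights, each of magnitude at most $2mLB^{m/2}\le B^{m/2+2}\le B^m$. At $p=48/(m^2\log B)$, the saving is at least $12$ and the repair costs at most $6e^{48/m}<12$. Hence $p^*\le48/(m^2\log B)\le C/(s^2\log(sM))$.

For $d>2$, append zero coordinates to the inputs. No solution places weight on them.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:apriori}}\label{app:apriori}
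\begin{proof}
We use the halving argument familiar from teaching dimension. Start with all inputs. While more than one point remains, choose a coordinate that is not constant on the remaining points. Keep the points where it is largest or those where it is smallest, whichever are fewer. After at most $\log_2N$ steps, using coordinates $l_1,l_2,\dots$, one point is left. For suitable signs and small $\epsilon>0$, it is the unique maximizer of $\sum_r\pm\epsilon^rx_{l_r}$ among the inputs. So some neuron with at most $1+\log_2N$ path weights is positive at this point and zero at the others. Remove the point and repeat. The $N$ neurons obtained have a triangular evaluation matrix with nonzero diagonal, so they fit any labels.

If the inputs are affinely independent, the $\ox_i$ are linearly independent. Choose $c>\max_i|y_i|$, and solve $w^\top\ox_i=y_i+c$ with at most $N$ nonzero entries in $w$. For $N\ge2$, the network $(w^\top\ox)_+-(c)_+$ is feasible and has at most $N+1$ path weights. For $N=1$, the first bound applies.
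\end{proof}

\subsubsection{Proof of Theorem~\ref{th:hard}}\label{app:hard}
\begin{proof}
\textsc{Partition} asks whether given positive integers $a_1,\dots,a_r$ admit a signed sum equal to zero. It is NP-complete \citep{karp}. Let $S=\sum_ia_i$, $m=C_\varepsilon r$ for a large integer $C_\varepsilon$, and $B=2^mS$. Take $g,c\in\Z^m$ from Lemma~\ref{lem:bezout}. Use the variables $u_1,\tau\in\R$, $\alpha,\alpha'\in\R^r$ and $h\in\R^m$. With the abbreviation $D=\sum_ia_i(\alpha_i-\alpha_i')$, impose
\[
\alpha_i+\alpha_i'=u_1\ \ (i\le r),\qquad(B+1)(h_j-u_1)=B(h_{j+1}-u_1)\ \ (j<m),\qquad\sum_jc_j(h_j-u_1)=D-S\tau.
\]
When $u_1=1$, the last $m$ equations are equivalent to $h=\mathbf 1+(D-S\tau)g$. Take as groups $\{u_1\}$, the pairs $\{\alpha_i,\alpha_i'\}$ and the singletons $\{h_j\}$, so that $s=1+r+m$. Lemma~\ref{lem:gadget} produces, in polynomial time, a dataset with labels in $\{0,1\}$ and $M\le mB$.

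The choice $\alpha=\mathbf 1$, $\alpha'=0$, $\tau=0$, $h=\mathbf 1+Sg$ is admissible and has $s$ nonzero entries. It gives the sparsest interpolant that we supply with the instance. The choice $\alpha=\mathbf 1$, $\alpha'=0$, $\tau=1$, $h=\mathbf 1$ is also admissible, and costs $s+1$ for every $p$.

\paragraph{A partition exists.} There is then a zero--one choice of $\alpha,\alpha'$ with $D=0$. With $\tau=0$ and $h=\mathbf 1$, it is admissible and costs $s$ for every $p$. By Lemma~\ref{lem:gadget}(b), every solution for every $0<p<1$ is sparsest. So $p^*=1$.

\paragraph{No partition exists.} By Lemma~\ref{lem:gadget}(c), every sparsest interpolant corresponds to a solution with $\tau=0$ and $\{\alpha_i,\alpha_i'\}=\{0,1\}$ for all $i$. Then $D$ is a nonzero integer, so $|h_j|=|1+Dg_j|\ge B^{m-2}$ for all $j$. The interpolant costs at least $s+pm(m-2)\log B$. Comparing with the cost $s+1$ gives $p^*\le1/(m(m-2)\log B)$, and therefore
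\[
\frac{p^*}{p_0(s,M)}\le\frac32\cdot\frac{(m+r+2)^2}{m(m-2)}\cdot\frac{\log(2mB\sqrt{m+r+2})}{\log B}.
\]
Since $m=C_\varepsilon r$ and $B\ge2^m$, the last two factors tend to $1$ as $C_\varepsilon\to\infty$, uniformly over instances. So the ratio is at most $3/2+\varepsilon$ once $C_\varepsilon$ is large enough.
\end{proof}

\end{document}
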